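\documentclass[aip,amsmath,amssymb,reprint,onecolumn]{revtex4-1}

\newcommand{\E}{\mathbb E}
\newcommand{\dd}{{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Two-sided bounds for the variance of rounded variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $s^2$ be the variance of $\mu+\sigma U$ after rounding to integers, where $U$ has any density with zero mean, unit variance and characteristic function $\Phi$. For symmetric $U$, An argued that the remainder $R=s^2-\sigma^2-1/12$ scales like $\sigma\Phi'(\sigma)$. Here a two-sided form of this law is proved for every $\sigma>0$, without symmetry or regularity. Every interval, however short, contains finitely many means for which the supremum of $|R|$ over the scales beyond $\sigma$ is comparable to $\sup_{\tau\ge2\pi\sigma}|\Phi(\tau)-\tau\Phi'(\tau)|$. Neither the means nor the constants depend on the density. Hence any given rate of decay of $R$ holds either uniformly in the mean or only on a nowhere dense set of means. We also characterize the sets of means on which $R\to0$ forces $\tau\Phi'(\tau)\to0$. For symmetric densities, at least two thirds of all means have this property on their own, but there is an interval of means none of which does. Finally, we give a necessary and sufficient condition for $s^2=\sigma^2+w^2/12+o(w^2)$ when a fixed density is rounded down, up or to the nearest multiple of a unit $w\to0$.
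\end{abstract}

\maketitle

\section{Introduction}

A measured quantity is usually stored as a whole multiple of some unit $w$, and the stored values do not have quite the same variance as the quantity itself. Let $x$ have mean $\mu$ and variance $\sigma^2$, and let it be stored as $nw$ with
\begin{equation}
n=\lfloor x/w+1/2-\delta\rfloor .
\end{equation}
The choices $\delta=1/2$, $0$ and $-1/2$ round down, to the nearest multiple and up (ties have probability zero throughout). An error that was uniform and independent of $x$ would give $nw$ the variance
\begin{equation}\label{eq:shep}
s^2\approx\sigma^2+\frac{w^2}{12},
\end{equation}
which is Sheppard's correction.\cite{Sh}

The error in equation (\ref{eq:shep}) has an exact Fourier series,\cite{SS,Tr,Ja} and it is small when the characteristic function and its derivative decay quickly. An\cite{An} considered $x=\mu+\sigma U$ with a fixed symmetric $U$ whose characteristic function is $\Phi$, and concluded that the remainder scales like $\sigma\Phi'(\sigma)$ as $\sigma\to\infty$. That derivation covers $\Phi$ with a power-law asymptotic expansion, together with the uniform and normal distributions. Other results assume regularity of the density.\cite{MN,Ch} The most recent are those of Plaue and Gutzeit,\cite{PG} who give sharp bounds of order $w^2$ for densities of bounded variation. They also show that the term of order $w^2$ comes from the jumps of the density, provided that its derivative has no singular continuous part.

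A scaling law needs a lower bound as well. The largest remainder over \emph{all} means can be bounded below through its Fourier coefficients. If the mean is fixed, or known to lie in a short interval, the terms of the series might instead cancel at every scale. We shall see that this does happen at certain means but never throughout an interval.

To be specific, set $w=1$ and let $U$ have an arbitrary density $F$ with zero mean and unit variance. Then $n=\lfloor\sigma U+a\rfloor$, where $a=\mu-\delta+1/2$ matters only modulo 1 and will be called the offset. Write
\begin{equation}\label{eq:defs}
R(\sigma,a)=s^2-\sigma^2-\frac1{12},\qquad
\Psi(\tau)=\Phi(\tau)-\tau\Phi'(\tau),\qquad
\Omega(\sigma)=\sup_{\tau\ge2\pi\sigma}|\Psi(\tau)|\in[0,\infty].
\end{equation}
The main result (Theorem \ref{th:main}) is that every set of offsets which is dense in some interval contains a finite set $A_0$ such that
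\begin{equation}\label{eq:main}
c\,\Omega(\sigma)\le\max_{a\in A_0}\,\sup_{\sigma'\ge\sigma}|R(\sigma',a)|
\le\sup_{a\in\mathbb R}\,\sup_{\sigma'\ge\sigma}|R(\sigma',a)|\le\frac23\,\Omega(\sigma)
\end{equation}
for all $F$ and all $\sigma>0$, with $c>0$ independent of both. Theorem \ref{th:sets} characterizes the sets of offsets on which $R\to0$ implies $\tau\Phi'(\tau)\to0$. Theorem \ref{th:unit} gives the exact condition for equation (\ref{eq:shep}) when the distribution is fixed and $w\to0$.

\section{Theory}

\subsection{remainder and characteristic function}

Put $e(y)=e^{2\pi iy}$, and recall the periodic Bernoulli functions
\begin{equation}
b_1(y)=y-\lfloor y\rfloor-\frac12=-\sum_{k=1}^\infty\frac{\sin2\pi ky}{\pi k},\qquad
b_2(y)=b_1(y)^2-\frac1{12}=\sum_{k=1}^\infty\frac{\cos2\pi ky}{(\pi k)^2}.
\end{equation}
The first series is valid for $y\notin\mathbb Z$ and has uniformly bounded partial sums. Let $S(\sigma,a)=\E\,b_1(\sigma U+a)$ and $Q(\sigma,a)=\E\,b_2(\sigma U+a)$. The function $b_2$ is Lipschitz, with derivative $2b_1$ off the integers. Since $U$ has a density, $Q$ is continuously differentiable in $\sigma>0$. Taking the variance of $n=\sigma U+a-1/2-b_1(\sigma U+a)$ gives
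\begin{equation}\label{eq:RL}
R=L-S^2,\qquad L=Q-2\sigma\,\E[U\,b_1(\sigma U+a)]=Q-\sigma\frac{\partial Q}{\partial\sigma}.
\end{equation}
By dominated convergence the expectations may be taken term by term:
\begin{equation}\label{eq:series}
S=-\sum_{k=1}^\infty\frac{\im[e(ka)\Phi(2\pi k\sigma)]}{\pi k},\quad
Q=\sum_{k=1}^\infty\frac{\re[e(ka)\Phi(2\pi k\sigma)]}{(\pi k)^2},\quad
L=\sum_{k=1}^\infty\frac{\re[e(ka)\Psi(2\pi k\sigma)]}{(\pi k)^2}.
\end{equation}
These are the known series.\cite{Tr,Ja} In An's notation, $S=-S_0$ and $L=-S_1$.

Next let $\epsilon(\sigma)=\sup_{\tau\ge2\pi\sigma}|\Phi(\tau)|$. This function is continuous, and it tends to zero by the Riemann--Lebesgue lemma. Since $(\Phi/\tau)'=-\Psi/\tau^2$, we have $\Phi(\tau)=\tau\int_\tau^\infty\dd t\,\Psi(t)/t^2$, and so
\begin{equation}\label{eq:eps}
\epsilon(\sigma)\le\min\{1,\Omega(\sigma)\}.
\end{equation}
To bound $S$ we use the argument behind LeVeque's discrepancy inequality.\cite{LV} For $h\ge0$ we have $S(\sigma,a+h)\le S(\sigma,a)+h$. Thus, if $|S(\sigma,a)|=y\le1/2$, then on one side of $a$ we have $|S|\ge y-h$ at every distance $h\le y$. By Parseval's identity,
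\[
\frac{y^3}3\le\int_0^1\dd a\,S^2=\sum_{k=1}^\infty\frac{|\Phi(2\pi k\sigma)|^2}{2(\pi k)^2}\le\frac{\epsilon^2}{12},
\]
and therefore
\begin{equation}\label{eq:S}
S(\sigma,a)^2\le\tfrac12\,\epsilon(\sigma)^{4/3}.
\end{equation}
Equations (\ref{eq:RL})--(\ref{eq:S}) give $|R|\le\Omega/6+\Omega/2$. As $\Omega$ is non-increasing, this proves the upper bound in equation (\ref{eq:main}). Note also that $\Omega\to0$ if and only if $\tau\Phi'(\tau)\to0$.

\subsection{inversion of the series}\label{sec:inv}

For the lower bound we recover $\Psi$ from the values of $L$ at a few offsets and many scales. In the theory of quadrature, Fourier coefficients are recovered from trapezoidal sums by M\"obius inversion.\cite{Ly,RS} At general offsets we use instead Gelfand's proof of Wiener's lemma, which has long been applied to Dirichlet series and ordered semigroups.\cite{HW,AS}

Let $g$ be a completely multiplicative function on the positive integers with $|g|=1$, and let $(v_+,v_-)\in\mathbb C^2$ be non-zero. We call
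\begin{equation}\label{eq:mode}
W(a)=\sum_{k=1}^\infty\frac{g(k)}{k^{2+\beta}}\bigl[v_+e(ka)+v_-e(-ka)\bigr]
\end{equation}
a \emph{mode of order} $\beta\in[0,\infty]$. For $\beta=\infty$ only the term $k=1$ is kept. The mode is \emph{even} if $v_+=v_-$. A set $A$ of offsets \emph{detects} $W$ if $W(a)\ne0$ for some $a\in A$.

Let $\Lambda$ be either $\Lambda_1=\mathbb Q\cap[1,\infty)$ or $\Lambda_0=\mathbb Q\cap(0,\infty)$. Under multiplicative convolution, $\ell^1(\Lambda)$ is a commutative Banach algebra with a unit. It acts on bounded functions of $\sigma>0$ by
\[
(d\cdot Z)(\sigma)=\sum_{r\in\Lambda}d(r)Z(r\sigma).
\]
Each maximal ideal is the kernel of a map $\hat\theta(d)=\sum_rd(r)\theta(r)$, where $\theta(rr')=\theta(r)\theta(r')$, $\theta(1)=1$ and $|\theta|\le1$.

On the group $\Lambda_0$ these conditions force $|\theta|=1$. On $\Lambda_1$ they make $|\theta|$ non-increasing, because $r'/r\in\Lambda_1$ whenever $r'\ge r$. If $\theta$ vanishes somewhere on $\Lambda_1$, it then vanishes at a power of every $r>1$, and hence at every $r>1$. Otherwise $-\ln|\theta(r)|$ is additive and monotone in $\ln r$, so $|\theta(r)|=r^{-\beta}$ for some $\beta\ge0$. On the integers we thus have $\theta(k)=g(k)k^{-\beta}$, with $\beta\in[0,\infty]$ for $\Lambda_1$ and $\beta=0$ for $\Lambda_0$.

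Suppose that $A$ detects all modes of the orders belonging to $\Lambda$. Define $p_a\in\ell^1(\Lambda)$ by $p_a(k)=e(ka)/(2\pi^2k^2)$ at the positive integers and by zero elsewhere. With $Z(\sigma)=\Phi(2\pi\sigma)$ and $Q_a=Q(\cdot,a)$, equation (\ref{eq:series}) reads $Q_a=p_a\cdot Z+p_{-a}\cdot\bar Z$. Eliminating $\bar Z$ between two offsets gives
\begin{equation}\label{eq:elim}
p_{-a'}\cdot Q_a-p_{-a}\cdot Q_{a'}=D_{aa'}\cdot Z,\qquad D_{aa'}=p_ap_{-a'}-p_{-a}p_{a'}.
\end{equation}
If some $\hat\theta$ annihilated $D_{aa'}$ for all $a,a'\in A$, the vectors $(\hat\theta(p_a),\hat\theta(p_{-a}))$ with $a\in A$ would lie in a proper subspace of $\mathbb C^2$. A mode would then vanish on $A$, contrary to assumption. The ideal generated by the $D_{aa'}$ therefore lies in no maximal ideal, and the unit is a finite combination of them. By equation (\ref{eq:elim}) there are a finite set $A_0\subset A$ and elements $d_a\in\ell^1(\Lambda)$, all independent of $F$, such that
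\begin{equation}\label{eq:invQ}
\Phi(2\pi\sigma)=\sum_{a\in A_0}\sum_{r\in\Lambda}d_a(r)\,Q(r\sigma,a).
\end{equation}
If $F$ is symmetric, $Z$ is real and $Q_a=(p_a+p_{-a})\cdot Z$. Using the ideal generated by the $p_a+p_{-a}$, we then obtain equation (\ref{eq:invQ}) as soon as $A$ detects the even modes of the same orders.

Applying $1-\sigma\,\partial/\partial\sigma$ yields
\begin{equation}\label{eq:invL}
\Psi(2\pi\sigma)=\sum_{a\in A_0}\sum_{r\in\Lambda}d_a(r)\,L(r\sigma,a).
\end{equation}
Here $|Q|\le1/6$ and $\sigma\,\partial Q/\partial\sigma=Q-L$, so the differentiated series converges uniformly if the values of $L$ that occur are bounded. Thus equation (\ref{eq:invL}) holds with $\Lambda_1$ on any half-line $[\sigma_0,\infty)$ on which $L(\cdot,a)$ is bounded for each $a\in A_0$. It holds with $\Lambda_0$ if these functions are bounded on $(0,\infty)$.

\subsection{removal of the quadratic term}

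Take $\Lambda=\Lambda_1$. Let $C=\max\{1,\sum_a\|d_a\|_1\}$ and $M(\sigma)=\max_{a\in A_0}\sup_{\sigma'\ge\sigma}|R(\sigma',a)|$. In proving the lower bound we may assume $M(\sigma)<\infty$. Since $L=R+S^2$ and only $r\ge1$ occurs, equations (\ref{eq:S}) and (\ref{eq:invL}) give
\begin{equation}\label{eq:boot}
\Omega(\sigma)\le C\bigl[M(\sigma)+\epsilon(\sigma)^{4/3}\bigr]<\infty .
\end{equation}
If $\epsilon(\sigma)\le(2C)^{-3}$, then $C\epsilon^{4/3}\le\epsilon/2\le\Omega/2$, and hence $\Omega(\sigma)\le2CM(\sigma)$. Otherwise there is a $\sigma_1>\sigma$ with $\epsilon(\sigma_1)=(2C)^{-3}$. The first case applies at $\sigma_1$, so
\[
(2C)^{-3}\le\Omega(\sigma_1)\le2CM(\sigma_1)\le2CM(\sigma).
\]
Then $\epsilon(\sigma)^{4/3}\le1\le(2C)^4M(\sigma)$, which we insert into equation (\ref{eq:boot}). In both cases $\Omega\le C(1+16C^4)M$, and we have proved the following.

\begin{proposition}\label{pr:low}
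If $A$ detects all modes of all orders, there are a finite $A_0\subset A$ and $c>0$ such that equation (\ref{eq:main}) holds for all $F$ and all $\sigma>0$. If $A$ detects all even modes of all orders, the same is true for all symmetric $F$.
\end{proposition}

For example, the two offsets $0$ and $1/4$ suffice for every density. An absolutely convergent Euler product is not zero, so $W(0)=0$ forces $v_-=-v_+$. In that case $W(1/4)=2iv_+\sum_kg(k)\sin(\pi k/2)k^{-2-\beta}$, and this sum is again an Euler product.

\subsection{symmetric distribution}\label{sec:sym}

For symmetric $F$ a single offset is often enough. Put $\vartheta=2\pi a$. No even mode vanishes at $a$ if
\begin{equation}\label{eq:dom}
\sum_{k=2}^\infty\frac{|\cos k\vartheta|}{k^2}<|\cos\vartheta| .
\end{equation}
This holds when $|\cos\vartheta|\ge0.65$, because $\pi^2/6-1<0.645$. When $1/2\le|\cos\vartheta|<0.65$, we have $y=|\cos2\vartheta|\le1/2$. The terms $k=2$ and $k=4$ then add up to $y/4+(1-2y^2)/16\le5/32$, and the others to less than $1/3$. As $5/32+1/3<1/2$, equation (\ref{eq:dom}) holds again.

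Hence, for symmetric densities, \emph{equation (\ref{eq:main}) holds with $A_0=\{a\}$ whenever $|\cos2\pi(\mu-\delta)|\ge1/2$}. This covers two thirds of all means, including an integer mean under each of the three usual rules.

\section{Means confined to a short interval}

We now show that no mode vanishes on an interval. This auxiliary fact is a consequence of three published results, which we state for a completely multiplicative $g$ with $|g|=1$ (extended by $g(k)=0$ for $k\le0$). For sequences indexed by the integers or by the primes, write
\[
\langle y_k\rangle_N=\frac{\sum_{k\le N}y_k/k}{\sum_{k\le N}1/k},\qquad
\langle y_p\rangle_{\rm pr}=\lim_{X\to\infty}\frac{\sum_{p\le X}y_p/p}{\sum_{p\le X}1/p}.
\]
\begin{enumerate}
\item[(i)] Every sequence of integers tending to infinity has a subsequence $N_i$ such that, for all $h\in\mathbb Z$, the limit $\gamma(h)=\lim_i\langle g(k+h)\overline{g(k)}\rangle_{N_i}$ exists and $\langle|\gamma(ph)-\gamma(h)|\rangle_{\rm pr}=0$. This is the two-point case of Theorem 3.6 of Tao and Ter\"av\"ainen,\cite{TT} in the form of Theorem 3.1 of Frantzikinakis and Host.\cite{FH} The weight appearing there is $g(p)\overline{g(p)}=1$.
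\item[(ii)] If $\langle|g(k+1)-g(k)|\rangle_N\to0$ as $N\to\infty$, then $g(k)=k^{it}$ for some real $t$. This is the logarithmic form of K\'atai's conjecture, proved by Klurman.\cite{Kl,DKP}
\item[(iii)] As $p$ runs over the primes, $pa$ is equidistributed modulo 1 if $a$ is irrational (Vinogradov). If $a$ is a reduced fraction with denominator $q$, then $pa$ is equidistributed among the reduced fractions with that denominator (primes in progressions).\cite{IK} By partial summation both statements hold for the average $\langle\cdot\rangle_{\rm pr}$.
\end{enumerate}

Suppose that a mode $W$ vanishes on an open interval $I\subset(0,1)$. Then $\beta<\infty$, since a non-zero trigonometric polynomial has finitely many zeros in a period. After a reflection $a\to-a$ we may assume $v_+\ne0$. Choose a smooth periodic function $\psi(a)=\sum_h\psi_he(-ha)$, not identically zero, which is supported in $I$ modulo 1. The Fourier coefficients $W_k$ of $W$ are bounded, and $\psi W=0$ gives $\sum_h\psi_hW_{k+h}=0$ for every $k$.

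Multiply this identity by $k^{2+\beta}/v_+$ and let $k\to+\infty$. The terms with $|h|>\sqrt k$ contribute $o(1)$, because $\psi_h$ decays faster than any power. In the other terms, $[k/(k+h)]^{2+\beta}=1+\mathcal O(k^{-1/2})$. Therefore
\begin{equation}\label{eq:rec}
\sum_h\psi_h\,g(k+h)\to0\qquad(k\to\infty).
\end{equation}

Take $N_i$ and $\gamma$ as in (i). The limiting averages are invariant under shifts of $k$, so $\gamma$ is positive definite with $\gamma(0)=1$. By Herglotz's theorem, $\gamma(h)=\int\dd\nu(a)\,e(-ha)$ for a probability measure $\nu$ on $\mathbb R/\mathbb Z$. Equation (\ref{eq:rec}) now gives
\[
\int\dd\nu\,|\psi|^2=\sum_{h,h'}\psi_h\overline{\psi_{h'}}\,\gamma(h-h')
=\lim_i\Bigl\langle\Bigl|\sum_h\psi_hg(k+h)\Bigr|^2\Bigr\rangle_{N_i}=0 .
\]
Hence $\nu(J)=0$ for some open interval $J$.

On the other hand, (i), (iii) and dominated convergence give $\gamma(h)=\int\dd\nu(a)\,\langle e(-pha)\rangle_{\rm pr}$. Comparing Fourier coefficients, we see that $\nu$ is a convex combination of Lebesgue measure and of the uniform measures on the reduced fractions with denominator $q=1,2,\dots$. Lebesgue measure cannot occur, since $\nu(J)=0$. By inclusion and exclusion, the number of reduced fractions with denominator $q$ in $J$ is $|J|\varphi(q)+\mathcal O(\sqrt q)$, where $\varphi$ is Euler's function. This is positive for large $q$, so only finitely many denominators occur.

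If $q_0$ is a common multiple of these denominators, then $\gamma(q_0)=1$, which means that $\langle|g(k+q_0)-g(k)|^2\rangle_{N_i}\to0$. Keep only the terms $k=q_0l$, for which $|g(k+q_0)-g(k)|=|g(l+1)-g(l)|$. The range $N_i/q_0<l\le N_i$ has bounded logarithmic weight, and so
\[
\langle|g(l+1)-g(l)|^2\rangle_{N_i}\to0 .
\]
Every sequence tending to infinity has a subsequence with this property, so the limit holds along all $N$. The Cauchy--Schwarz inequality and (ii) then give $g(k)=k^{it}$.

Consequently $W(a)=v_+{\rm Li}_z(e(a))+v_-{\rm Li}_z(e(-a))$ with $z=2+\beta-it$. The polylogarithm
\[
{\rm Li}_z(\xi)=\frac1{\Gamma(z)}\int_0^\infty\dd y\,\frac{\xi\,y^{z-1}}{e^y-\xi}
\]
is holomorphic in $\xi$ off $[1,\infty)$. Thus $W$ is real analytic on $(0,1)$ and must vanish identically. This contradicts $W_1=v_+\ne0$.

Since modes are continuous, a set that is dense in an interval detects all of them. Proposition \ref{pr:low} now gives the main result.

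\begin{theorem}\label{th:main}
Let $A$ be a set of offsets that is dense in some open interval. There are a finite set $A_0\subset A$ and a constant $c>0$, depending only on $A$, such that equation (\ref{eq:main}) holds for every density $F$ with zero mean and unit variance and for every $\sigma>0$.
\end{theorem}

The proof gives no explicit bound on $c$ or on the size of $A_0$.

Let $\rho(\sigma)$ be any positive non-increasing function. Because $A_0$ is finite, the theorem yields a dichotomy in which no uniformity is assumed. \emph{If $\Psi(2\pi\sigma)=\mathcal O(\rho(\sigma))$ as $\sigma\to\infty$, then $R=\mathcal O(\rho(\sigma))$ uniformly in the mean. Otherwise the means at which $R=\mathcal O(\rho(\sigma))$ form a nowhere dense set.} The same is true with $o$ in place of $\mathcal O$.

For $\rho=\sigma^{-\alpha}$ with $\alpha\ge0$, we may replace $\Psi(2\pi\sigma)$ here by An's quantity $\sigma\Phi'(\sigma)$. In one direction, $|\tau\Phi'(\tau)|\le2\Omega(\tau/2\pi)$ by equation (\ref{eq:eps}). In the other, we use $\Phi(\tau)=-\int_\tau^\infty\dd t\,\Phi'(t)$ if $\alpha>0$ and $\Phi\to0$ if $\alpha=0$.

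\section{Validity for a prescribed set of means}

We next ask for which sets $A$ the convergence $R(\sigma,a)\to0$ at each $a\in A$ forces $\tau\Phi'(\tau)\to0$. Suppose first that $A$ detects all modes of order zero (or all even ones, if $F$ is symmetric). If $R\to0$ on $A$, then $L\to0$ on $A$ by equation (\ref{eq:S}). Also $|L|\le1/6+\sigma$ by equation (\ref{eq:RL}), so $L(\cdot,a)$ is bounded on $(0,\infty)$ for each $a\in A$. Equation (\ref{eq:invL}) therefore holds with $\Lambda_0$, and dominated convergence gives $\Psi\to0$. Hence $\tau\Phi'(\tau)\to0$.

\subsection{distributions with cancelling terms}

Conversely, let a mode $W$ of order zero vanish on $A$. We construct a density for which $R\to0$ on $A$ but $\Psi\not\to0$. Fix a smooth function $\eta$ supported in $(-1,1)$, with $0\le\eta\le1$ and $\eta=1$ on $[-1/2,1/2]$. The logarithms of the primes are linearly independent over $\mathbb Q$. By Kronecker's theorem there are, for each $j\ge1$, arbitrarily large $t_j\ge j$ with $|k^{it_j}-g(k)|\le1/j$ for all $k\le j$. Define
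\begin{equation}
\Phi_j(\tau)=\frac i{t_j}\,\eta\Bigl(\frac{\ln\tau}j\Bigr)\bigl(v_+\tau^{it_j}-\bar v_-\tau^{-it_j}\bigr)\qquad(\tau>0),
\end{equation}
with $\Phi_j(0)=0$ and $\Phi_j(-\tau)=\overline{\Phi_j(\tau)}$. For $\tau>0$, the function $\Psi_j=\Phi_j-\tau\Phi_j'$ vanishes outside $[e^{-j},e^j]$, and uniformly in $\tau$,
\begin{equation}\label{eq:Psij}
\Psi_j(\tau)=\eta\Bigl(\frac{\ln\tau}j\Bigr)\bigl(v_+\tau^{it_j}+\bar v_-\tau^{-it_j}\bigr)+\mathcal O(1/j).
\end{equation}

The inverse Fourier transform $F_j(u)$ of $\Phi_j$ is a real Schwartz function. All its moments vanish, because $\Phi_j=0$ near the origin. It equals $t_j^{-1}$ times a fixed linear combination of the integrals
\[
\int_0^\infty\dd\tau\,\eta\Bigl(\frac{\ln\tau}j\Bigr)\,e^{i(\pm t_j\ln\tau-u\tau)}
\]
and their conjugates. Below, $C_j$ denotes constants independent of $t_j$ and $u$. The second derivative of the phase has modulus at least $t_je^{-2j}$ on the support, so van der Corput's lemma bounds these integrals by $C_jt_j^{-1/2}$. For $|u|\ge2e^jt_j$, the phase divided by $u$ has first derivative at least $1/2$ in modulus, and its derivatives up to the fifth are bounded by $C_j$. Four integrations by parts then give the bound $C_j|u|^{-4}$. Together these estimates show that
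\begin{equation}
|F_j(u)|\le C_jt_j^{-3/2}P(u/t_j),\qquad P(u)=\frac2{\pi(1+u^2)^2}.
\end{equation}
Here $P$ is a density with unit variance and characteristic function $(1+|\tau|)e^{-|\tau|}$.

Choose $t_j$ so large that $C_jt_j^{-1/2}\le2^{-j}$. Then choose $T_j\ge t_j$ with $T_{j+1}\ge je^{2j+2}T_j$, and set
\begin{equation}
F(u)=\sum_{j=1}^\infty T_j\Bigl[\frac{2^{-j}}{t_j}P\Bigl(\frac{T_ju}{t_j}\Bigr)+F_j(T_ju)\Bigr].
\end{equation}
The $j$th term is non-negative, with mass $2^{-j}$, zero first moment and second moment at most $2^{-j}$. So $F$ is a density with zero mean and finite variance. Normalizing the variance only multiplies $\sigma$ and $\tau$ by constants, and we may ignore it. If $W$ is even, we can take $v_+=v_-=1$. Each $\Phi_j$ is then real, and $F$ is symmetric.

For this density, $\Psi(\tau)=\Psi_0(\tau)+\sum_{j\ge1}\Psi_j(\tau/T_j)$. The part $\Psi_0$ comes from the copies of $P$; it is bounded and tends to zero by dominated convergence. The other terms are supported in the disjoint intervals $[T_je^{-j},T_je^j]$, and the gap following the $j$th interval spans a ratio of at least $j$. By equation (\ref{eq:Psij}), $\Psi$ is bounded and $\limsup_{\tau\to\infty}|\Psi|=|v_+|+|v_-|>0$.

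Now fix $N$ and let $\tau=2\pi\sigma\to\infty$. The terms $k>N$ contribute $\mathcal O(1/N)$ to the series for $L$. The points $\tau,2\tau,\dots,N\tau$ eventually meet at most one of the intervals. If they meet none, the first $N$ terms are $o(1)$. If they meet the $j$th, then $j\to\infty$ with $\tau$. Putting $y=\tau/T_j$, we find from equation (\ref{eq:Psij}) that, for $k\le N$,
\[
\re[e(ka)\Psi(k\tau)]=\eta\Bigl(\frac{\ln y}j\Bigr)\re\Bigl\{y^{it_j}g(k)\bigl[v_+e(ka)+v_-e(-ka)\bigr]\Bigr\}+o(1).
\]
In either case $|L(\sigma,a)|\le|W(a)|/\pi^2+\mathcal O(1/N)+o(1)$. Since $N$ is arbitrary, $L\to0$ on $A$, and so $R\to0$ on $A$. This completes the characterization.

\begin{theorem}\label{th:sets}
For a set $A$ of offsets, the following are equivalent.
\begin{enumerate}
\item[(a)] For every density $F$ with zero mean and unit variance, $R(\sigma,a)\to0$ as $\sigma\to\infty$ for all $a\in A$ if and only if $\tau\Phi'(\tau)\to0$ as $\tau\to\infty$.
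\item[(b)] The set $A$ detects every mode of order zero.
\end{enumerate}
The equivalence remains true if (a) is restricted to symmetric densities and (b) to even modes.
\end{theorem}

\subsection{exceptional means}

Without symmetry, a single offset never satisfies (b), because $v_\pm$ can be chosen to make $W(a)=0$. The pair $\{0,1/4\}$ found above is thus as small as possible. With symmetry, (b) fails at $a_0=1/2-1/\sqrt{12}$, where the even mode $b_2$ vanishes. It also fails at each offset slightly larger than $a_0$, as we now check.

Take $g(2)=z$ and $g(3)=y$ on the unit circle, and $g(p)=1$ at the other primes. Write $\kappa_0=1$ and $\kappa_i(z)=z^i-z^{i-1}$ for $i\ge1$. Then
\begin{equation}
G(z,y)=\sum_{k=1}^\infty\frac{g(k)\cos2\pi ka}{(\pi k)^2}
=\sum_{i,j\ge0}\frac{\kappa_i(z)\kappa_j(y)}{4^i9^j}\,b_2(2^i3^ja).
\end{equation}
We have $b_2(a_0)=0$, $b_2(2a_0)<-0.077$, $b_2(3a_0)<-0.065$ and $b_2(6a_0)>-0.030$. Using $|b_2|\le1/6$ in the remaining terms, we obtain at $a=a_0$
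\begin{gather*}
G(-1,1)>\frac{0.077}2-\frac1{36}>0,\qquad
G(1,-1)>\frac{0.130}9-\frac1{216}>0,\\
G(-1,-1)>\frac{0.077}2+\frac{0.130}9-\frac{0.030}9-\frac1{24}>0 .
\end{gather*}
For $a$ slightly larger than $a_0$ these three values stay positive, while $G(1,1)=b_2(a)<0$.

If $G$ had no zero with $|z|=|y|=1$, the winding number of $z\mapsto G(z,y)$ would not depend on $y$. For $y=\pm1$, however, we have $G(\bar z,y)=\overline{G(z,y)}$, so the winding number is odd exactly when $G(1,y)G(-1,y)<0$. It would be odd for $y=1$ and even for $y=-1$. Hence some even mode of order zero vanishes at $a$.

For every mean in a certain interval there is therefore a symmetric density with $R\to0$ but $\sigma\Phi'(\sigma)\not\to0$. As a two-sided statement at one fixed mean, An's law needs a restriction such as that of Sec.~\ref{sec:sym}. By Theorem \ref{th:main}, no single density shows this cancellation throughout the interval.

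\section{Fixed distribution with a shrinking unit}

Now let $x$ have a fixed density with finite variance, and let $w=1/\lambda\to0$. The position of the mean relative to the grid then changes with $w$. Define $K_a(\lambda)=\E[(x-\mu)\,b_1(\lambda x+a)]$. Arguing as for equation (\ref{eq:RL}), we have
\[
\frac{s^2-\sigma^2}{w^2}=\operatorname{Var}b_1(\lambda x+1/2-\delta)-2\lambda K_{1/2-\delta}(\lambda).
\]
The first term tends to $1/12$, because $Q$ and $S$ tend to zero uniformly in the offset. Thus equation (\ref{eq:shep}) holds with error $o(w^2)$ if and only if $K_{1/2-\delta}(\lambda)=o(1/\lambda)$. Rounding down or up involves $K_0=K_1$, and rounding to the nearest multiple involves $K_{1/2}$.

The function $b_1$ is bounded and periodic with zero mean, so $K_0\to0$ by Fej\'er's form of the Riemann--Lebesgue lemma. The identity $b_1(y+1/2)=b_1(2y)-b_1(y)$ then gives
\[
K_{1/2}(\lambda)=K_0(2\lambda)-K_0(\lambda),\qquad
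K_0(\lambda)=-\sum_{j=0}^\infty K_{1/2}(2^j\lambda).
\]
So $K_0=o(1/\lambda)$ if and only if $K_{1/2}=o(1/\lambda)$.

Let $m(k)$ be the M\"obius function. Davenport\cite{Da} proved that $\sum_km(k)b_1(ky)/k=-\pi^{-1}\sin2\pi y$ uniformly in $y$, when $b_1$ is given the value zero at the integers. With $H(t)=\E[(x-\mu)\sin tx]$, this identity and the Fourier series of $b_1$ give
\[
H(2\pi\lambda)=-\pi\sum_{k=1}^\infty\frac{m(k)}kK_0(k\lambda),\qquad
K_0(\lambda)=-\sum_{k=1}^\infty\frac{H(2\pi k\lambda)}{\pi k}.
\]
As $\sum_kk^{-2}$ converges, $K_0=o(1/\lambda)$ if and only if $H=o(1/t)$. Finally $H(t)=-\sigma\re[e^{i\mu t}\Phi'(\sigma t)]$, and we arrive at the following.

\begin{theorem}\label{th:unit}
Let $x$ have any density with finite variance, and let $\delta\in\{-1/2,0,1/2\}$. Then $s^2=\sigma^2+w^2/12+o(w^2)$ as $w\to0$ if and only if
\begin{equation}
\re\bigl[e^{i\mu\tau/\sigma}\,\tau\Phi'(\tau)\bigr]\to0\qquad(\tau\to\infty).
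\end{equation}
In particular, the correction is valid for all three rules or for none.
\end{theorem}

\section{Distributions of bounded variation}

If $uF(u)$ has bounded variation, an integration by parts gives
\begin{equation}\label{eq:bv}
\tau\Phi'(\tau)=-\int e^{i\tau u}\,\dd[uF(u)].
\end{equation}
The condition $\tau\Phi'\to0$ then says that the Fourier transform of the measure $\dd[uF(u)]$ vanishes at infinity. This also decides the singular continuous case, which the asymptotic result of Plaue and Gutzeit\cite{PG} excludes.

For example, let $V$ have the Cantor distribution on $[0,1]$. Up to scale, take $F(u)=\Pr(V>|u|)$, which is a continuous, symmetric and unimodal density. Equation (\ref{eq:bv}) becomes $\tau\Phi'(\tau)=2\E[V\cos\tau V]-\Phi(\tau)$. The first $j$ ternary digits of $V$ are independent of the rest, and so
\[
2\E[V\cos(2\pi3^jV)]\to\E\cos2\pi V=-\prod_{l=1}^\infty\cos\frac{2\pi}{3^l}\ne0\qquad(j\to\infty).
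\]
By Theorem \ref{th:main}, there is an open dense set of means on which $s^2-\sigma^2$ does not converge to $1/12$, although this density has no jumps.

\begin{thebibliography}{99}

\bibitem{Sh} W.~F. Sheppard, Proc. London Math. Soc. \textbf{29}, 353 (1897).

\bibitem{SS} A.~B. Sripad and D.~L. Snyder, ``A necessary and sufficient condition for quantization errors to be uniform and white,'' IEEE Trans. Acoust. Speech Signal Process. \textbf{25}, 442 (1977).

\bibitem{Tr} A.~R. Tricker, ``Effects of rounding on the moments of a probability distribution,'' The Statistician \textbf{33}, 381 (1984).

\bibitem{Ja} S. Janson, ``Rounding of continuous random variables and oscillatory asymptotics,'' Ann. Probab. \textbf{34}, 1807 (2006).

\bibitem{An} J. An, ``Sample variance of rounded variables,'' arXiv:2102.08483 (2021).

\bibitem{MN} D. Marco and D.~L. Neuhoff, ``The validity of the additive noise model for uniform scalar quantizers,'' IEEE Trans. Inf. Theory \textbf{51}, 1739 (2005).

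\bibitem{Ch} T. Chen, ``Non-asymptotic moment bounds for random variables rounded to non-uniformly spaced sets,'' arXiv:2007.11041 (2020).

\bibitem{PG} M. Plaue and M. Gutzeit, ``Some explicit non-asymptotic error bounds for Sheppard's corrections to the mean and variance,'' arXiv:2612.12961 (2026).

\bibitem{LV} W.~J. LeVeque, ``An inequality connected with Weyl's criterion for uniform distribution,'' Proc. Sympos. Pure Math. \textbf{8}, 22 (1965).

\bibitem{Ly} J.~N. Lyness, ``The calculation of Fourier coefficients by the M\"obius inversion of the Poisson summation formula. I,'' Math. Comp. \textbf{24}, 101 (1970).

\bibitem{RS} Q.~I. Rahman and G. Schmeisser, ``Characterization of the speed of convergence of the trapezoidal rule,'' Numer. Math. \textbf{57}, 123 (1990).

\bibitem{HW} E. Hewitt and J.~H. Williamson, ``Note on absolutely convergent Dirichlet series,'' Proc. Amer. Math. Soc. \textbf{8}, 863 (1957).

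\bibitem{AS} R. Arens and I.~M. Singer, ``Generalized analytic functions,'' Trans. Amer. Math. Soc. \textbf{81}, 379 (1956).

\bibitem{TT} T. Tao and J. Ter\"av\"ainen, ``The structure of logarithmically averaged correlations of multiplicative functions, with applications to the Chowla and Elliott conjectures,'' Duke Math. J. \textbf{168}, 1977 (2019).

\bibitem{FH} N. Frantzikinakis and B. Host, ``Furstenberg systems of bounded multiplicative functions and applications,'' Int. Math. Res. Not. (2021); arXiv:1804.08556.

\bibitem{Kl} O. Klurman, ``Correlations of multiplicative functions and applications,'' Compos. Math. \textbf{153}, 1622 (2017).

\bibitem{DKP} See also J.-M. De~Koninck, I. K\'atai and B.~M. Phong, ``On some consequences of recently proved conjectures'' (2019).

\bibitem{IK} H. Iwaniec and E. Kowalski, \emph{Analytic Number Theory} (American Mathematical Society, Providence, 2004).

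\bibitem{Da} H. Davenport, ``On some infinite series involving arithmetical functions (II),'' Quart. J. Math. \textbf{8}, 313 (1937).

\end{thebibliography}

\end{document}
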